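# Bellman's Lost-in-a-Forest Problem in a Three-Dimensional Half-Space: Exact Optima for Escape Probabilities from 44% to 91%, and a Path Shorter than Zalgaller's

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hiker in $\mathbb R^3$ is at distance 1 from a plane whose direction is uniformly distributed. We prove that for $\ell\ge\ell_0=4.3824\ldots$, a path of length $\ell$ reaches the plane with probability at most $(\ell+\kappa)/4\pi$, where $\kappa=1.08699\ldots$ is explicit. We construct paths attaining this bound whenever $\ell_0\le\ell\le10.41$. The shortest path that is certain to reach the plane has length between $11.479$ and $11.58$. Thus Zalgaller's path of length $11.605$ is not optimal. For closed paths through the starting point, we find the exact optimum for probabilities from 33% to 85%, and place the length needed for certain escape between $13.426$ and $13.47$.

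**Classification.** Metric Geometry (math.MG); Optimization and Control (math.OC); 52A40, 53A04, 49Q10.

## 1 Introduction

One of the original cases of Bellman's lost-in-a-forest problem [1, 5] is a half-plane whose boundary is at a known distance. Isbell [10] found the shortest escape path, and Joris [11] gave a complete proof. We study the same question in space:

> A hiker stands in a half-space at distance 1 from its boundary plane, and does not know in which direction the plane lies. Which path should the hiker take?

The hiker may want the shortest path that is certain to escape. The hiker may instead want the largest probability of escaping within a given length, a criterion proposed in [3, p. 40]. We treat both.

Certain escape was studied as the asteroid surveying problem in [2], and by Zalgaller [12], whose path has length $11.605$. We quote this value from Deng [4], who recomputed it. Table 3 of [4] lists four variations of the spatial problem. Zalgaller's path is the entry for Variation 1, in which the path starts at the centre of the unit sphere. No value is listed for Variation 3, in which it must also return there. No lower bound is given for either.

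The published lower bounds known to us concern curves without a prescribed starting point. Ghomi [7] proved $7.9104$ for open curves that inspect the unit sphere. Ghomi and Wenk [8, 9] proved the sharp bound $4\pi$ for closed curves. This paper treats Variations 1 and 3, with the results in Table 1.

| | Variation 1 (open) | Variation 3 (closed) |
|---|---|---|
| Least length for escape probability $p$ | $4\pi p-1.08699\ldots$ | $4\pi p+0.85996\ldots$ |
| Proved exact for | $0.44\le p\le0.91$ | $0.33\le p\le0.85$ |
| Least length for certain escape | between $11.479$ and $11.58$ | between $13.426$ and $13.47$ |

*Table 1. Main results.*

The two lengths for certain escape are not determined exactly. The remaining gaps are below $0.9\%$ and $0.4\%$. Zalgaller also considered inspection curves with both ends on the sphere. We have not compared our closed path with those, and claim no record for $13.47$.

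Our lower bounds build on Ghomi's idea of measuring the tangent planes swept by a curve [7]. Pushing a curve radially outward, the formula for a single segment, and the special role of radius $\sqrt2$ all appear in [8]. We rewrite the swept area through a Legendre transform. This lets us compare any path from the centre, pointwise, with a two-parameter model of the same length. The paths of Section 4 use tubes like the sphere-filling ropes of [6]. The path of Section 5 follows Zalgaller's practice of assembling curves from geodesics on developable surfaces. All proofs are self-contained.

## 2 Formulation connecting half-space search, spherical caps, and convex hulls

**Definition 2.1.** A *path* is a rectifiable curve $\gamma$ in $\mathbb R^3$ starting at the origin $O$. Its *escape set* consists of the $u\in S^2$ for which $\gamma$ meets the plane $\langle x,u\rangle=1$. The area of this set is $S(\gamma)$. We call $\gamma$ an *escape path* if its escape set is $S^2$, or equivalently if its convex hull contains the unit ball.

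**Definition 2.2.** Let $\mathcal P(\ell)$ be the supremum of $S(\gamma)/4\pi$ over paths of length at most $\ell$. Let $L$ be the infimum of the lengths of escape paths. Define $\mathcal P^\circ(\ell)$ and $L^\circ$ in the same way for paths that end at $O$.

The escape set is the union, over the points $x$ of the path, of the caps
$$K(x)=\{u\in S^2:\langle x,u\rangle\ge1\}.$$
For $|x|\ge1$, let $\rho(x)=\sqrt{|x|^2-1}$ be the length of a tangent from $x$ to $S^2$. The cap $K(x)$ has angular radius $\arctan\rho(x)$. Put
$$c(r)=\pi\Big(1-\frac1r\Big),\qquad f(y)=\frac{2\sqrt{y-1}}y,\qquad \Phi(r,t)=\int_0^tf(r^2-s^2)\,ds,$$
where $c$ and $f$ are set to zero for arguments below 1. The area of $K(x)$ is $2c(|x|)$. The function $f$ is nondecreasing up to $2$ and decreasing afterwards, with $f(2)=1$ and $f'(2)=0$.

The constants in our results come from one equation. For $k\ge1$ and real $t$, write $h^2=1+k^2$, $R=\sqrt{h^2+t^2}$ and $\lambda=f(h^2)=2k/h^2$. The *end equation* is
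$$g:=\lambda Re-2\arctan\frac t{kR}=\pi,\qquad e=\begin{cases}R+t&\text{(type 1)},\\ t&\text{(type 2)}.\end{cases}\tag{1}$$
Type 1 will describe an end attached to $O$, and type 2 a free end.

**Lemma 1 (End equation).** For $k=1$, the equation of type $i$ has a unique positive root $t=\tau_i$. Let $R_i^*,e_i^*$ be the corresponding values of $R,e$. For $k>1$, every solution of type $i$ has $e<e_i^*$.

*Proof.* *Type 1.* Put $z=t/R=(e^2-h^2)/(e^2+h^2)$. Then
$$g=k+\frac{ke^2}{1+k^2}-2\arctan\frac zk=\frac{2k}{1-z}-2\arctan\frac zk.$$
For fixed $k\ge1$, this increases strictly with $z\in[0,1)$, and hence with $e\ge h$. For $k=1$ it runs from $2$ to $\infty$. This gives the unique root, and $e_1^*=2.484\ldots$.

Let $k>1$ and $e\ge e_1^*$. The derivative of $k/(1+k^2)$ is at least $-1/8$, and $(e_1^*)^2<8$. Hence
$$k+\frac{k(e_1^*)^2}{1+k^2}>1+\frac{(e_1^*)^2}2>\pi.$$
If $z\le0$, this already gives $g>\pi$. Otherwise decrease $e$, which decreases $g$, until $z=0$ or $e=e_1^*$. In the second case $z/k$ is smaller than at the root for $k=1$, so the first inequality above again gives $g>\pi$.

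*Type 2.* For $t>0$,
$$\partial_tg=\lambda\Big(R+\frac{t^2}R\Big)-\frac{2k}{R(k^2+t^2)}>0,\qquad \partial_kg=\frac{2tR\,[\,2(t^2-1)+h^2(3-t^2)\,]}{h^4(k^2+t^2)}.$$
The first formula gives the unique root $\tau_2=1.898\ldots$. At $t=\tau_2$, the bracket equals $4$ for $k=1$ and changes sign once as $k$ grows. Also $g\to2\tau_2>\pi$ as $k\to\infty$. So $g>\pi$ whenever $k>1$ and $t\ge\tau_2$. ∎

Define $\kappa_i=\pi+2\arctan\tau_i-2e_i^*$. The values are listed in Table 2.

| $i$ | $\tau_i$ | $R_i^*$ | $e_i^*$ | $\kappa_i$ |
|---|---|---|---|---|
| 1 | 0.839542 | 1.644637 | 2.484179 | −0.429983 |
| 2 | 1.898246 | 2.367137 | 1.898246 | 1.516976 |

*Table 2. Constants of the two types of end.*

Finally, put
$$\kappa=\kappa_1+\kappa_2=1.08699\ldots,\qquad \ell_0=e_1^*+e_2^*=4.3824\ldots.$$

## 3 Proof of the general bound

**Theorem 2 (General bound).** If $\ell\ge\ell_0$, then $4\pi\mathcal P(\ell)\le\ell+\kappa$. If $0<\ell<\ell_0$, then $\mathcal P(\ell)$ is attained by a path with at most two segments.

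The proof has four steps. We compute the area of part of a cap, express the bound for a polygon through a profile function, compare the profile with two parabolas, and optimize the parabolas.

**Step 1.** We cut a cap by a great circle.

**Lemma 3 (Cut cap).** For a unit vector $w$, the area of $K(x)\cap\{\langle u,w\rangle>0\}$ is $c(|x|)+\Phi(|x|,\langle x,w\rangle)$. In particular $\Phi(r,r)=c(r)$.

*Proof.* We may assume $r=|x|>1$. Rotate $w$ in a plane containing $x$, and write $t=\langle x,w\rangle=r\sin\vartheta$ and $h=r\cos\vartheta$. At $\vartheta=0$ the area is $c(r)$ by symmetry.

Parametrize the great circle $w^\perp$ by the angle $s$ from $dw/d\vartheta$. On this circle $\langle x,u\rangle=h\cos s$, and the hemisphere expands with normal speed $\cos s$. The derivative of the area with respect to $\vartheta$ is therefore
$$\int_{h\cos s\ge1}\cos s\,ds=hf(h^2).$$
Since $dt=h\,d\vartheta$, the formula follows. Taking $w=x/r$ gives the last claim. ∎

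When $k=\sqrt{r^2-t^2-1}>0$, differentiation verifies
$$\Phi=2\arctan\frac tk-\frac2r\arctan\frac t{kr},\qquad \partial_r\Phi=\frac2{r^2}\arctan\frac t{kr}-\frac tr\,f(1+k^2).\tag{2}$$
Together with (1), this gives
$$c(R_i^*)+\Phi(R_i^*,\tau_i)=e_i^*+\kappa_i.\tag{3}$$

**Step 2.** For a path parametrized by arclength on $[0,\ell]$, define its *profile*
$$\eta(m)=\max_{0\le\sigma\le\ell}\big(|\gamma(\sigma)|^2-(\sigma-m)^2\big),\qquad0\le m\le\ell.$$

**Lemma 4 (Profile bound).** The supremum defining $\mathcal P(\ell)$, or $\mathcal P^\circ(\ell)$, may be restricted to polygonal paths of length exactly $\ell$ that satisfy
$$S(\gamma)\le c(|\gamma(\ell)|)+\int_0^\ell f(\eta(m))\,dm.\tag{4}$$

*Proof.* Let $H$ be the support function of a path. At almost every point $u$ of $\{H=1\}\subset S^2$, the function $H$ is differentiable with zero tangential gradient. The support point is then $u$ itself, so $u$ lies on the path. A rectifiable curve has zero area, so $\{H=1\}$ is a null set. By dominated convergence, $S$ is continuous under uniform convergence of paths. It therefore suffices to consider polygons $p_0=O,p_1,\dots,p_n$ with $n\ge2$.

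Fix $n$. Among the admissible polygons of length at most $\ell$ that maximize $S$, choose one that maximizes $\sum|p_i|$. Merge equal consecutive vertices and renumber. Multiplying a nonzero vertex by a factor greater than 1 does not shrink its cap, so it must make the length exceed $\ell$. Hence the length equals $\ell$, and
$$\langle p_i,w_i-w_{i+1}\rangle\ge0\qquad(1\le i\le n),$$
where $w_i$ is the direction of the edge $p_{i-1}p_i$ and $w_{n+1}=0$.

Write $p_i=\gamma(\sigma_i)$ and $r_i=|p_i|$. On edge $i$, the number $m_i=\sigma-\langle\gamma(\sigma),w_i\rangle$ is constant. The inequalities above say that
$$0=m_1\le\dots\le m_n\le m_{n+1}:=\ell.$$
On edge $j$, the expression maximized in $\eta(m)$ has derivative $2(m-m_j)$. So $\eta(m)=r_i^2-(\sigma_i-m)^2$ on $[m_i,m_{i+1}]$.

The set $K(p_i)\setminus K(p_{i-1})$ lies in the hemisphere $\langle u,w_i\rangle>0$, and within this hemisphere $K(p_{i-1})\subset K(p_i)$. By Lemma 3, its area is
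$$c(r_i)-c(r_{i-1})+\Phi(r_i,\sigma_i-m_i)-\Phi(r_{i-1},\sigma_{i-1}-m_i).$$
These sets cover the escape set. Summing their areas gives
$$S(\gamma)\le c(r_n)+\sum_{i=1}^n\big[\Phi(r_i,\sigma_i-m_i)-\Phi(r_i,\sigma_i-m_{i+1})\big],$$
which is (4). ∎

**Step 3.** For $R>0$ put
$$y_R(m)=2Rm-m^2,\qquad z_R(m)=R^2-(\ell-m)^2.$$
For $R\ge\sqrt2$ put $T(R)=\sqrt{R^2-2}$ and $\mu(R)=R-T(R)$. The parabola $y_R$ first reaches the value 2 at $\mu(R)$, which decreases from $\sqrt2$ to $0$ as $R$ grows.

Since $|\gamma(\sigma)|\le\sigma$, we have $\eta\le y_\ell$. If $\ell\le\sqrt2$, then $y_\ell\le2$, and (4) gives $S\le2c(\ell)$. A single segment attains this value. From now on let $\ell>\sqrt2$.

**Lemma 5 (Comparison at the starting point).** There is $R_1\in[\sqrt2,\ell]$ such that
$$\eta\le y_{R_1}\le2\ \text{ on }[0,\mu(R_1)],\qquad y_{R_1}\le\max\{2,\eta\}\ \text{ on }[0,\ell].$$

*Proof.* The function $\eta(m)+m^2$ is a maximum of affine functions and vanishes at $0$. So $(\eta(m)+m^2)/2m$ is nondecreasing.

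Suppose $\eta(x)=2$ for some $x\in(0,\sqrt2]$. Let $R_1=(2+x^2)/2x$, so that $\mu(R_1)=x$. Then $\eta\le y_{R_1}$ before $x$ and $\eta\ge y_{R_1}$ after $x$. Also $R_1\le\ell$, because $\eta\le y_\ell$. If there is no such $x$, then $\eta(\sqrt2)<2$, and $R_1=\sqrt2$ works. ∎

Let $R_2=\max\{\sqrt2,|\gamma(\ell)|\}$. Taking $\sigma=\ell$ in the definition of $\eta$ gives $z_{R_2}\le\max\{2,\eta\}$. Evaluating this at $\mu(R_1)$ shows that $(R_1,R_2)$ lies in the compact set
$$D=\{\sqrt2\le R_1\le\ell,\quad R_2\ge\sqrt2,\quad \mu(R_1)+T(R_2)\le\ell\}.$$
Write $f(\eta)=[f(\min\{2,\eta\})-1]+f(\max\{2,\eta\})$. The bracket is never positive. So (4) and Lemma 5 give $S(\gamma)\le F(R_1,R_2)$, where
$$F=c(R_2)+\int_0^{\sqrt2}\big[f(\min\{2,y_{R_1}\})-1\big]\,dm+\int_0^\ell f(\max\{2,y_{R_1},z_{R_2}\})\,dm.\tag{5}$$

**Step 4.** We maximize $F$.

*Proof of Theorem 2.* Let $(R_1,R_2)$ maximize $F$ on $D$. If $R_1=\ell$, then $R_2\le\ell$ and $F\le2c(\ell)$, the value for one segment. For $\ell\ge\ell_0$ we have $2c(\ell)-\ell<0.47<\kappa$. So both claims hold in this case.

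Suppose $R_1<\ell$. Then $y_{R_1}-z_{R_2}$ is affine, strictly decreasing, and nonnegative at $\mu(R_1)$. Hence $F=c(R_2)+\int_0^\ell f(\eta^*)\,dm$ for a continuous function $\eta^*$ that equals

- $y_{R_1}$ on an interval $[0,e_1]$ with $e_1\ge\mu(R_1)$;
- $2$ on $(e_1,\ell-e_2)$;
- $z_{R_2}$ on $(\ell-e_2,\ell)$.

The last two intervals may be empty. The parabolas cross at only one point and $f'(2)=0$. So the partial derivatives of (5) can be computed with $e_1,e_2$ held fixed.

If $e_1=\mu(R_1)$, then $\partial F/\partial R_1>0$, because $f$ increases on $[1,2]$. Since $R_1$ can be increased within $D$, this is impossible. Thus $e_1>\mu(R_1)$, which forces $R_1>\sqrt2$ and $\mu(R_1)+T(R_2)<\ell$. Now $R_2$ can also be increased. If $e_2=0$, then $\partial F/\partial R_2=\pi/R_2^2>0$, which is again impossible. So $e_2>0$, and the maximum is interior to $D$.

The two parabolic pieces end at a common height $1+k^2$ with $k\ge1$. If $k>1$, then $e_1+e_2=\ell$. With $t_1=e_1-R_1$ and $t_2=e_2$, we have
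$$F=\sum_{i=1}^2\big[c(R_i)+\Phi(R_i,t_i)\big]+\ell-e_1-e_2.\tag{6}$$
By (2),
$$R_i^2\,\frac{\partial F}{\partial R_i}=\pi+2\arctan\frac{t_i}{kR_i}-\lambda R_ie_i.$$
Thus $t_i$ solves the end equation of type $i$.

If $k=1$, then $t_1=T(R_1)>0$, so $t_i=\tau_i$ for both $i$. In this case $\ell\ge\ell_0$, and (3) and (6) give $F=\ell+\kappa$.

If $k>1$, Lemma 1 gives $\ell=e_1+e_2<\ell_0$. Take a line at distance $\sqrt{1+k^2}$ from $O$. Let $P_1,P_2$ be its points at signed distances $-t_1,t_2$ from the foot of the perpendicular. The path $OP_1P_2$ has length $\ell$. By Lemma 3, the area of $K(P_1)\cup K(P_2)$ equals (6). So this two-segment path is optimal. ∎

## 4 Results for escape with prescribed probability

**Theorem 6 (Exact optimum).** For $\ell_0\le\ell\le10.41$,
$$\mathcal P(\ell)=\frac{\ell+\kappa}{4\pi}.$$
The value is attained by a path made of at most three segments and three circular arcs.

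*Proof.* Let $\Gamma$ be a curve of length $b=\ell-\ell_0$ on the sphere of radius $\sqrt2$. Let $Z_1,Z_2$ be its ends and $d_1,d_2$ its outward unit tangents there. Put $P_i=Z_i+\tau_id_i$, so that $|P_i|=R_i^*$. The path runs straight from $O$ to $P_1$ and then to $Z_1$, follows $\Gamma$, and runs straight to $P_2$. Its length is $\ell$.

By Lemma 3 and (3), the *end piece*
$$E_i=K(P_i)\cap\{\langle u,d_i\rangle>0\}$$
has area $e_i^*+\kappa_i$. By Theorem 2, it suffices to choose $\Gamma$ so that $E_1$, $E_2$ and a further covered set of area $b$ are disjoint. Write $\rho_i=\rho(P_i)$, so that $\rho_1\approx1.30569$ and $\rho_2\approx2.14554$.

*Case $0\le b\le3.9$.* Take $\Gamma$ on the equator. It covers the belt of latitudes below $\pi/4$ in absolute value, over a longitude interval of length $b/\sqrt2$. This belt has area $b$. The piece $E_i$ lies in an adjacent longitude interval of length $\arctan(\tau_i/\sqrt2)+\arctan\rho_i$. These two lengths are below $1.454$ and $2.066$. The three lengths total less than $2\pi$, so the sets are disjoint.

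*Case $3.9\le b\le6.029$.* Use the orthonormal frames
$$n_1=\tfrac{(1,0,1)}{\sqrt2},\quad v_1=\tfrac{(1,0,-1)}{\sqrt2},\quad w_1=(0,-1,0);$$
$$n_2=\tfrac{(0,1,-1)}{\sqrt2},\quad v_2=\tfrac{(0,1,1)}{\sqrt2},\quad w_2=(-1,0,0).$$
Put $\nu_i(\vartheta)=v_i\cos\vartheta+w_i\sin\vartheta$. Let $\Gamma$ be the quarter circle from $(\sqrt2,0,0)$ to $(0,\sqrt2,0)$, extended at its two ends by the arcs $n_i+\nu_i(\vartheta)$, $0\le\vartheta\le\varphi_i$. Then
$$P_i=n_i+\rho_i\nu_i(\vartheta_i),\qquad\vartheta_i=\varphi_i+\arctan\tau_i.$$
Choose
$$\vartheta_i=\vartheta_0+s\delta_i,\qquad\vartheta_0=\arccos(-1/\sqrt3),\qquad\delta_1=0.75,\quad\delta_2=0.47,\quad|s|\le1.$$
Then $0<\varphi_i<\vartheta_i<\pi$. The length of $\Gamma$ is $\pi/\sqrt2+\varphi_1+\varphi_2=4.8096\ldots+1.22s$, which takes every required value.

The curve $\Gamma$ covers the belt $B=\{u_x,u_y>0,\ |u_z|<1/\sqrt2\}$, of area $\pi/\sqrt2$. It also covers the sectors
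$$N_i=\{n_i\cos\theta+\nu_i(\vartheta)\sin\theta:\ 0<\theta<\pi/2,\ 0<\vartheta<\varphi_i\},$$
of area $\varphi_i$. We check that $B,N_1,N_2,E_1,E_2$ are pairwise disjoint. Throughout, $j=3-i$.

(a) The plane $w_i^\perp$ separates $B$ from $N_i$. The plane $d_i^\perp$ separates $N_i$ from $E_i$.

(b) Points of $N_i$ have positive inner product with $n_i$ and $w_i$. Since $\sqrt2(n_1+n_2)+w_1+w_2=0$, the two sectors are disjoint.

(c) Put $\xi_i=\rho_i\cos(s\delta_i)$, so that $\xi_1>0.955$ and $\xi_2>1.912$. Then
$$\langle P_i,n_j\rangle=-\tfrac12-\tfrac{\sqrt3}2\xi_i<-\rho_i.$$
So $K(P_i)$ misses the hemisphere centred at $n_j$, which contains $N_j$.

(d) The caps $K(P_1),K(P_2)$ are disjoint when $\langle P_1,P_2\rangle<1-\rho_1\rho_2=-1.80\ldots$. Direct computation gives
$$\langle P_1,P_2\rangle=\tfrac12(\xi_1-\sqrt3)(\xi_2-\sqrt3)-2-\rho_1\rho_2\sin(s\delta_1)\sin(s\delta_2).\tag{7}$$
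This is at most $-2$, because $\xi_1<\sqrt3<\xi_2$.

(e) Suppose $u\in B\cap E_i$. In the frame $(n_i,v_i,w_i)$, write $u=(U,V,W)$ and $P_i=(1,x,y)$, where $y>0$. Points of $B$ satisfy $|u_z|\le u_x+u_y$, so
$$W<0,\qquad U-V<1,\qquad-\sqrt2\,V\le|W|.$$
Membership in $K(P_i)$ gives $xV+yW\ge1-U\ge0$, and hence $xV>0$.

If $V>0$, then $x>0$ and so $\varphi_i<\pi/2$. This gives $\langle u,d_i\rangle=-V\sin\varphi_i+W\cos\varphi_i<0$, a contradiction.

If $V<0$, then $(|x|-1)|V|>y|W|\ge\sqrt2\,y|V|$, so $x+\sqrt2\,y<-1$. But for $|s|\le1$,
$$x+\sqrt2\,y=\sqrt3\,\rho_i\cos(2\vartheta_0-\pi+s\delta_i)>-0.91.$$
This contradiction completes the proof. ∎

For example, the shortest paths that escape with probabilities $1/2$, $3/4$ and $9/10$ have lengths approximately $5.1962$, $8.3378$ and $10.2227$.

## 5 Results for certain escape

**Theorem 7.** We have $11.479<4\pi-\kappa\le L<11.58$.

The lower bound follows from Theorem 2. For the upper bound we construct a path on four cones, prove that it escapes, and compute its length. The notation $P_i,R_i,p_i$ is defined afresh in this section.

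We use one elementary test. If $|X|,|Y|\ge1$, the segment $XY$ misses the open unit ball whenever
$$|X-Y|\le\rho(X)+\rho(Y),\quad\text{that is,}\quad1-\langle X,Y\rangle\le\rho(X)\rho(Y).\tag{8}$$
Indeed, a segment passing at distance $h<1$ from $O$ has length $\sqrt{|X|^2-h^2}+\sqrt{|Y|^2-h^2}$. For points outside the closed ball, equality in (8) means that the segment is tangent to the sphere.

The *cone of $Z$* is the union of the rays from $Z$ tangent to $S^2$. We describe its points by their distance $d$ from $Z$ and their azimuth $\omega$ about the axis $OZ$. It unrolls isometrically onto the plane with polar coordinates $(d,\omega/|Z|)$.

**Step 1: Construction.** Take $a_i,b_i,\psi_i,\omega_i$ from Table 3, and again let $j=3-i$. Put
$$\sigma=\arctan b_1+\arctan b_2,\qquad\sigma_i=\arctan a_i+\arctan b_i.$$
Define the unit vectors
$$q_1=(1,0,0),\qquad q_2=(\cos\sigma,\sin\sigma,0),$$
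$$p_1=q_1\cos\sigma_1+(0,\cos\psi_1,\sin\psi_1)\sin\sigma_1,$$
$$p_2=q_2\cos\sigma_2+(\sin\sigma\cos\psi_2,\,-\cos\sigma\cos\psi_2,\,-\sin\psi_2)\sin\sigma_2.$$
Set $R_i=\sqrt{1+a_i^2}$, $P_i=R_ip_i$ and $Q_i=\sqrt{1+b_i^2}\,q_i$. The segments $P_1Q_1$, $Q_1Q_2$ and $Q_2P_2$ are tangent to the sphere.

The points $P_i$ and $Q_j$ lie on the cone of $Q_i$. Their distances from the apex are $a_i+b_i$ and $b_1+b_2$, and their azimuths differ by $\psi_i$. Let $A_i$ be the curve joining them that unrolls to a straight segment.

Let $\Delta$ be the angle between $p_1$ and $p_2$. On the cone of $P_i$, measure azimuth from the half-plane opposite to $P_j$, towards $Q_i$. Then $Q_i$ has azimuth
$$\Omega_i=\pi-\arccos\frac{\langle p_j,q_i\rangle-\cos\Delta\cos\sigma_i}{\sin\Delta\sin\sigma_i}.$$
By the determinants in Table 3, $Q_1$ and $Q_2$ lie on opposite sides of the plane $OP_1P_2$.

A point $X=(d,\omega)$ of this cone has $\rho(X)=|d-a_i|$ and
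$$\langle X,P_j\rangle=R_j\Big[\Big(R_i-\frac{a_id}{R_i}\Big)\cos\Delta-\frac d{R_i}\sin\Delta\cos\omega\Big].$$
Substitution shows that $X$ and $P_j$ satisfy (8) whenever
$$\frac1d\le U_i(\omega):=\alpha_i-\beta_i\cos\omega,\tag{9}$$
where
$$\alpha_i=\frac{a_jR_i-a_iR_j\cos\Delta}{\Lambda R_i},\qquad\beta_i=\frac{R_j\sin\Delta}{\Lambda R_i},\qquad\Lambda=1+a_1a_2-R_1R_2\cos\Delta.$$
For $d>a_i$, equality in (9) is equivalent to equality in (8).

The generators of azimuth 0 from $P_1$ and $P_2$ are coplanar. Their points of tangency are separated by the angle $2\pi-\Delta-\arctan a_1-\arctan a_2\in(0,\pi)$. So they meet beyond these points, at a point $M$ with $1/d=U_i(0)$ on both cones.

Let $C_i$ start at $M$ and follow $1/d=U_i(\omega)$ on the cone of $P_i$ for $0\le\omega\le\omega_i$. It then continues to $Q_i$ along a curve that unrolls to a straight segment. Our path is
$$O\longrightarrow P_1\xrightarrow{\ A_1\ }Q_2\xrightarrow{\ C_2\ }M\xrightarrow{\ C_1\ }Q_1\xrightarrow{\ A_2\ }P_2,$$
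where the first arrow is a segment.

| | open, $i=1$ | open, $i=2$ | closed, $i=1,2$ |
|---|---|---|---|
| $a_i$ | 1.3 | 2.1 | 1.25 |
| $b_i$ | 1.25 | 1.15 | 1.1 |
| $\psi_i$ | 0.72 | 0.87 | 1.22 |
| $\omega_i$ | 0.95 | 0.82 | 1.3 |
| $\cos\Delta$ | −0.813647 | −0.813647 | −0.957892 |
| $\det(p_1,p_2,q_i)$ | −0.3281 | 0.3063 | $(-1)^i\,0.1991$ |
| $\Omega_i$ | 2.52154 | 2.52947 | 2.36296 |
| $\alpha_i$ | 0.526789 | 0.366532 | 0.487805 |
| $\beta_i$ | 0.120642 | 0.059986 | 0.057230 |
| left side of (10) | 0.00208 | 0.00227 | 0.00097 |
| length of $A_i$ | 1.11349 | 1.78780 | 1.82026 |
| first part of $C_i$, bound (11) | 1.40357 | 1.14732 | 1.83934 |
| length of second part of $C_i$ | 2.20825 | 2.27709 | 1.47246 |

*Table 3. The first four rows are exact choices. The others are rounded values of the formulas in this section. The last column is used in Section 6.*

**Step 2: The path escapes.** A *fan* is the union of the segments from one point to all points of a curve. Consider four fans:

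- from $Q_1$ over $A_1$;
- from $Q_2$ over $A_2$;
- from $P_1$ over $A_1\cup C_2\cup C_1$;
- from $P_2$ over $C_2\cup C_1\cup A_2$.

Each of $A_1,A_2,C_1,C_2,P_1Q_1,Q_1Q_2,Q_2P_2$ occurs twice in their boundaries. So the fans form a closed surface $\Sigma$, that is, a 2-cycle modulo 2. It lies in the convex hull of the path.

*The surface misses the open unit ball.* Segments from $Q_i$ to $A_i$, and from $P_i$ to $C_i$, lie on tangent lines.

For $X\in A_i$, unrolling gives
$$\rho(X)\ge(b_1+b_2)\cos\frac{\psi_i}{2|Q_i|}-b_i>0.9.$$
The length of $A_i$ is less than $a_i+0.9$, so $X$ and $P_i$ satisfy (8).

For the segments from $P_j$ to $C_i$, we must check (9) on the second part of $C_i$. In the unrolled angle $\vartheta=\omega/R_i$, straight lines are the graphs $1/d=V(\vartheta)$ with $V''+V=0$. The function $V(\vartheta)=U_i(R_i\vartheta)$ satisfies
$$V''+V\ge\alpha_i-a_i^2\beta_i>0.$$
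Hence its tangent line at $\omega_i$ satisfies (9) over the following angle $\chi_i=(\Omega_i-\omega_i)/R_i<\pi$. By Table 3,
$$U_i(\omega_i)\cos\chi_i+\beta_iR_i\sin\omega_i\sin\chi_i-\frac1{a_i+b_i}>0.\tag{10}$$
This says that $Q_i$ lies beyond that tangent line. So the segment from the point of tangency to $Q_i$ also satisfies (9).

*The ray from $O$ through $-p_1$ crosses $\Sigma$ exactly once.* A segment from $P_1$ that met this ray would pass through $O$. So the fan from $P_1$ misses it. The fan from $Q_1$ lies in $\{z\ge0\}$, while $-p_1$ has negative third coordinate.

The segments from $Q_2$ and from $P_2$ to $A_2$ lie in the convex wedge generated by $\pm q_2,q_1,p_2$. On this wedge $\det(x,p_2,q_2)\ge0$, whereas $\det(-p_1,p_2,q_2)<0$. So they miss the ray too.

There remain the segments from $P_2$ to $C_1\cup C_2$. This curve meets the plane $OP_1P_2$ only at $M$, so only $P_2M$ can meet the ray. It does so at an interior point, because $\pi-\Delta<\arctan a_2$. Near $M$, equality holds in (8) for both $P_1$ and $P_2$, so the curve there is the graph $1/d=U_2(\omega)$ on the cone of $P_2$. The fan thus covers a piece of that cone once. The crossing is transverse, since tangent planes of the cone miss $O$.

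The radial projection $\Sigma\to S^2$ therefore has odd degree and is onto. For each $u\in S^2$, the convex hull of the path contains a point $ru$ with $r\ge1$. So the path meets the plane $\langle x,u\rangle=1$.

**Step 3: Length.** The two kinds of unrolled segment are measured by the law of cosines. For $A_i$, the sides are $a_i+b_i$ and $b_1+b_2$, and the angle is $\psi_i/|Q_i|$. For the second part of $C_i$, the sides are $a_i+b_i$ and $1/U_i(\omega_i)$, and the angle is $\chi_i$.

For the first part of $C_i$, put $G=\alpha_i^2-\beta_i^2$ and substitute
$$\tan\frac\zeta2=\sqrt{\frac{\alpha_i+\beta_i}{\alpha_i-\beta_i}}\,\tan\frac\omega2.$$
Then $d=(\alpha_i+\beta_i\cos\zeta)/G$, and the squared speed with respect to $\zeta$ is $1/(R_i^2G)+\beta_i^2\sin^2\zeta/G^2$. Let $\zeta_i$ correspond to $\omega_i$. By the Cauchy–Schwarz inequality, the length is at most
$$\left(\frac{\zeta_i^2}{R_i^2G}+\frac{\beta_i^2\,\zeta_i(2\zeta_i-\sin2\zeta_i)}{4G^2}\right)^{1/2}.\tag{11}$$
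Adding $|OP_1|=1.64012\ldots$ to the six lengths in Table 3 gives $11.5776\ldots<11.58$. This proves Theorem 7. ∎

## 6 Extension to closed paths

**Theorem 8 (Closed paths).** If $\ell\ge2e_1^*=4.9683\ldots$, then
$$4\pi\mathcal P^\circ(\ell)\le\ell+2\kappa_1=\ell-0.85996\ldots,$$
with equality for $2e_1^*\le\ell\le11.66$. If $0<\ell<2e_1^*$, then $\mathcal P^\circ(\ell)$ is attained by a triangle or a doubled segment. Moreover,
$$13.426<4\pi-2\kappa_1\le L^\circ<13.47.$$

*Proof.* *The bound.* For a closed path, $|\gamma(\sigma)|\le\min\{\sigma,\ell-\sigma\}$, so $\eta\le y_{\ell/2}$. If $\ell\le2\sqrt2$, then (4) gives $S\le2c(\ell/2)$, the value for a doubled segment.

Let $\ell>2\sqrt2$. Apply Lemma 5 to the path and to its reversal, whose profile is $\eta(\ell-m)$. This gives $R_1,R_2\in[\sqrt2,\ell/2]$ with $y_{R_j}(\ell-\mu(R_i))\le2$, that is,
$$\mu(R_i)+R_j+T(R_j)\le\ell\qquad(i=1,2;\ j=3-i).\tag{12}$$
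As in Section 3, $S(\gamma)$ is at most
$$F^\circ=\sum_{i=1}^2\int_0^{\sqrt2}\big[f(\min\{2,y_{R_i}\})-1\big]dm+\int_0^\ell f\big(\max\{2,y_{R_1}(m),y_{R_2}(\ell-m)\}\big)dm.$$
Take a maximizer with $R_1\le R_2$. The constraint (12) for $i=1$ then implies the other one. If $R_2=\ell/2$, it forces $R_1=\ell/2$, and $F^\circ=2c(\ell/2)$. This is less than $\ell+2\kappa_1$ when $\ell\ge2e_1^*$.

Otherwise the difference of the two parabolas is affine and strictly decreasing, and $R_1$ can be increased without violating (12). Define $e_1,e_2$ as in the proof of Theorem 2. The argument there gives $e_1>\mu(R_1)$. So $R_1>\sqrt2$, both constraints are strict, and the maximum is interior. The same argument now gives $e_2>\mu(R_2)$.

Formula (6) holds for $F^\circ$ with $t_i=e_i-R_i$, and both $t_i$ solve the end equation of type 1. If $k=1$, then $\ell\ge2e_1^*$ and $F^\circ=\ell+2\kappa_1$. If $k>1$, then $\ell=e_1+e_2<2e_1^*$ by Lemma 1, and the triangle $OP_1P_2$ constructed as in Section 3 attains $F^\circ$.

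*Equality.* Repeat Section 4 with $\tau_1$ and $\delta_1$ at both ends, and add the segment $P_2O$. The length is $2e_1^*+b$, and the pieces have total area $2(e_1^*+\kappa_1)+b$.

The equatorial case again covers $b\le3.9$. In the second case $b=5.1972\ldots+1.5s$, which covers $3.9\le b\le6.697$. Checks (a), (b), (c) and (e) are unchanged. In (d), formula (7) gives
$$\langle P_1,P_2\rangle\le\tfrac12(\sqrt3-0.955)^2-2<1-\rho_1^2.$$

*Certain escape.* The lower bound on $L^\circ$ follows from the bound just proved. For the upper bound, use the construction of Section 5 with the last column of Table 3, and add the segment $P_2O$. Every inequality used in Steps 1 and 2 of that section holds for these parameters. Adding $|OP_i|=1.60078\ldots$ to the three lengths in that column and doubling gives $13.4656\ldots<13.47$. ∎
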